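\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\opt}{\mathsf{Opt}}
\newcommand{\cov}{\mathcal C}
\newcommand{\el}{\mathcal E}
\newcommand{\Ot}{\tilde O}
\newcommand{\problem}[1]{\textsf{#1}}

\title{Coverage Maximization via Sketches of Unequal Precision}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sketch of Bateni, Esfandiari and Mirrokni yields a polynomial-time
$(1-1/e-\eps)$-approximation for \problem{$k$-cover} on $n$ sets from
$\Ot(n/\eps^3)$ edges. Even when sets arrive whole, the best known one-pass
bound is $\Ot(n/\eps^2)$, which is the cost of measuring every set to
precision $\eps$. We ask whether the sets have to be measured equally well,
and show that they do not. By giving each set its own random precision, we
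obtain the same approximation from a sketch of size $\Ot(n/\eps)$. The loss
$\eps$ can also be removed altogether: a sketch of size
$\Ot(n\min\{k,n/k\})\le\Ot(n^{3/2})$ yields ratio $1-1/e$ in polynomial time.
These sketches can be built in MapReduce, or in one pass over a stream of
edge insertions and deletions.

Furthermore, by giving each element its own sampling rate, we obtain ratio
$1-\eps$ (in exponential time) from $\Ot(n/\eps^2)$ edges. This matches a
lower bound of Assadi.
\end{abstract}

\section{Introduction}
Large coverage instances are commonly solved by compressing them to a sketch
that fits on one machine and running a greedy algorithm there. Bateni,
Esfandiari and Mirrokni~\cite{BEM16,BEM17} do this with two prunings: they
sample the elements, and they cap the degree of each sampled element. All
sets see the same sample, so all are measured with the same precision. Any
one of them might belong to the optimum, and precision $\eps$ costs about
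$1/\eps^2$ samples, which makes $n/\eps^2$ look like the limit of the method.
In this paper we ask what happens when the sketch favors some sets over
others, although it must choose them before seeing the input. We begin with
the problem and the models.

\paragraph{Problem Formulation}
We are given sets $S_1,\dots,S_n$ over a ground set $\el$ of $m$ elements,
and an integer $1\le k\le n$. The coverage of $T\subseteq[n]$ is
$\cov(T)=|\bigcup_{i\in T}S_i|$. In \problem{$k$-cover} we maximize $\cov(T)$
subject to $|T|\le k$. The input is a list of \emph{edges} $(i,v)$, one for
each $v\in S_i$. No constant ratio above $1-1/e$ is achievable in polynomial
time unless $\mathsf P=\mathsf{NP}$~\cite{Feige}.

\paragraph{MapReduce and Streaming Models}
In MapReduce, the edges are spread over machines that exchange messages in
rounds, and we bound the number of rounds and the load of a machine. In the
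streaming model, the edges arrive once, in an arbitrary order, and we bound
the memory. \emph{Set arrival} is the special case in which the edges of each
set are consecutive. A \emph{dynamic} stream may also delete edges.

\paragraph{Our Contributions}
First, we give a sketch of size $\Ot(n\min\{1/\eps,\,k,\,n/k\})$ from which a
$(1-1/e-\eps)$-approximate solution is found in polynomial time
(Sections~\ref{sec:main} and~\ref{sec:stream}). This saves a factor
$1/\eps^2$ over the known bounds for edge streams, and a factor $1/\eps$ over
the bound for set arrival; see Table~\ref{tab}. The value $\eps=0$ is allowed.

\begin{table}[t]
\caption{One-pass results for \problem{$k$-cover}. The first five algorithms
run in polynomial time.}\label{tab}
\begin{center}
\begin{tabular}{cccc}
\hline
Stream & Credit & Approximation & Space\\
\hline
edge arrival & \cite{BEM16,BEM17} & $1-1/e-\eps$ & $\Ot(n/\eps^3)$\\
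dynamic & \cite{Ene} & $1-1/e-\eps$ & $\Ot(n/\eps^3)$\\
set arrival & \cite{MV} & $1-1/e-\eps$ & $\Ot(n/\eps^2)$\\
dynamic & Here & $1-1/e-\eps$ & $\Ot(n/\eps)$\\
dynamic & Here & $1-1/e$ & $\Ot(n\min\{k,n/k\})$\\
\hline
edge arrival & \cite{BEM17} & $1-\eps$ & $\Ot(n\eps^{-2}\min\{k,1/\eps\})$\\
set arrival & \cite{Assadi} & $1-\eps$ & $\tilde\Omega(n/\eps^2)$\\
edge arrival & Here & $1-\eps$ & $\Ot(n/\eps^2)$\\
\hline
\end{tabular}
\end{center}
\end{table}

The idea is as follows. For each scale $u\in[\eps,1]$, we measure a random
$u$-fraction of the sets to precision about $u$, and the greedy algorithm
discounts each set according to its precision. Suppose that an optimum set is
better than the greedy choice by a factor $1+u$. With probability about $u$,
it is measured well enough to be picked instead. Every optimum set that gets
picked leaves the remaining value spread over fewer optimum sets, and this
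gain pays for those that go unnoticed.

Secondly, we give a sketch of size $\Ot(n/\eps^2)$ for ratio $1-\eps$
(Section~\ref{sec:near}). This closes the factor-$1/\eps$ gap between the
upper and lower bounds that was noted in~\cite{Assadi}. Finally, our results
carry over to \problem{$k$-dominating set} and to two weighted variants
(Section~\ref{sec:variants}).

\paragraph{Further Related Work}
Each table of our sketch is a copy of the sketch of~\cite{BEM16,BEM17} on a
random subfamily. Covering high-degree elements by a few random sets is also
their idea. Random precisions were used for estimating sums by Andoni,
Krauthgamer and Onak~\cite{AKO}. The proof of Lemma~\ref{lem:discount} uses
the fact that deleting unpicked sets does not change a greedy run, which
underlies randomized core-sets~\cite{MZ,BENW}, together with a union bound of
the kind used in sample compression~\cite{LW}. Lemma~\ref{lem:accurate} adapts
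the analysis of the private greedy algorithm by Gupta et al.~\cite{GLMRT},
and the principle that private algorithms do not overfit~\cite{DFHPRR}.
With exact marginals, it is known that $1-1/e$ can be exceeded when $k$ is
small~\cite{NWF} or comparable to $n$~\cite{FNS}.

Algorithms for noisy submodular maximization~\cite{STK,CXC} also vary the
precision, and Seddighin~\cite{Sed} refreshes his sample between greedy
phases. These algorithms decide what to sample after seeing earlier answers,
which a sketch cannot do.

\paragraph{More Notation}
Let $\opt_j$ be the largest coverage of $j$ sets, and $\opt=\opt_k$. The
degree $d_v$ is the number of sets containing $v$; we assume $d_v\ge1$. Put
$\Lambda=\lceil c\ln(2nm)\rceil$ for a large constant $c$. The notation $\Ot$
hides powers of $\Lambda$. \emph{With high probability} (w.h.p.) means with
failure probability $(nm\Lambda)^{O(1)}e^{-\Lambda}$, which is at most $1/n$
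once $c$ is large. If $Z$ is a sum of independent variables in $[0,b]$ and has
mean $\mu$, the Chernoff bound gives
\begin{equation}\label{eq:ch}
\Pr[Z> 2\mu+bx]\le e^{-x},\qquad \Pr[Z<\mu/2-bx]\le e^{-x}.
\end{equation}
If $D\ge n/j$, then $j$ independent uniform sets cover $v$ with probability
at least $1-e^{-d_v/D}\ge\frac12\min\{1,d_v/D\}$. Hence
\begin{equation}\label{eq:deg}
\sum_{v\in\el}\min\{d_v,D\}\le 2D\cdot\opt_j\qquad\text{whenever } D\ge n/j.
\end{equation}

\section{Distributed Algorithms}\label{sec:main}
A first attempt would be to shrink the sketch of~\cite{BEM16} while keeping
its guarantee that every $\alpha$-approximate solution on the sketch is
$(\alpha-\eps)$-approximate on the input. This cannot reach size $n/\eps$:
the case $\alpha=1$ needs $\tilde\Omega(n/\eps^2)$ space in a
stream~\cite{Assadi}. We therefore design the sketch together with the
algorithm that reads it.

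\begin{theorem}\label{thm:main}
For every $\eps\in[0,1]$ there is a mergeable sketch of size
$\Ot(n\min\{1/\eps,\,k,\,n/k\})$ from which a $(1-1/e-\eps)$-approximate
solution to \problem{$k$-cover} is computed in polynomial time, with
probability at least $1-1/n$. In MapReduce, the algorithm has the same bound
on its load, and takes $O(1)$ rounds when $m\le n^{O(1)}$.
\end{theorem}

\paragraph{The sketch}
The construction has an integer parameter $1\le q\le(k+1)/2$, which should be
thought of as $\eps k$. Let $L\ge0$ be the least integer with $16^L\ge k/q$,
and note that $L+1\le\Lambda$. For $0\le\ell\le L$, put
\[
K=k-q+1,\quad W=\opt_q,\quad \gamma=\frac{10^{-5}}{\Lambda},\quad
\gamma_\ell=16^{-\ell}\gamma,\quad \Delta=\frac{2\Lambda n}{q},\quad
\Delta_\ell=\lceil16^{1-\ell}\Delta\rceil .
\]
The algorithm does not know $W$, so it tries every power of two $w\in[1,m]$
as a \emph{guess}. With a guess we associate
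\[
\zeta=\frac{w}{100k},\qquad \theta=\frac{4\Lambda}{\zeta},\qquad
\rho=\frac{18\Lambda\theta}{\gamma}=O\Big(\frac{\Lambda^3k}{w}\Big),\qquad
\rho_\ell=\min\{1,16^\ell\rho\}.
\]
The following random choices are independent, and are shared by all machines.
\begin{itemize}
\item A family $Q$ of $q-1$ sets is drawn uniformly, with replacement.
\item Each set $i$ gets a \emph{level} $\ell_i\in\{0,\dots,L\}$ with
$\Pr[\ell_i\ge\ell]=16^{-\ell}$. Let $P_\ell=\{i:\ell_i\ge\ell\}$.
\item For each guess and each $\ell$, a sample $X_\ell$ contains each element
with probability $\rho_\ell$.
\end{itemize}
For each $v\in X_\ell$, the \emph{table} $H_{w,\ell}$ holds a flag if $Q$
covers $v$, and it holds the edges from $v$ to $P_\ell$, truncated to the
$\Delta_\ell$ edges of lowest index. Flags and edges are called
\emph{records}. A table is discarded if it has more than $M=c'\Lambda^4nk/q$
records, where $c'$ is a large constant. The sketch consists of all the
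tables, so its size is $\Ot(nk/q)$. Adding edges never decreases the number
of records. Two sketches are therefore merged by taking unions, truncating
again, and discarding every table that is too large or was discarded before.

\paragraph{The scores}
Let $\el'$ be the set of elements not covered by $Q$, and write
$f(i\mid T)=\cov(Q\cup T\cup\{i\})-\cov(Q\cup T)$. We cannot estimate this
marginal from $X_{\ell_i}$ alone, because the members of $T$ of lower level
are invisible on that sample. Instead, we estimate each overlap at the level
where it is visible. Let $\ell_T(v)$ be the highest level of a set in $T$
that contains $v$, or $-1$ if there is none. Define
\[
A(i,T)=\{v\in S_i\cap\el':\ell_T(v)<\ell_i\},\qquad
B_\ell(i,T)=\{v\in S_i\cap\el':\ell_T(v)=\ell\}\quad(0\le\ell<\ell_i).
\]
Then $f(i\mid T)=|A(i,T)|-\sum_{\ell<\ell_i}|B_\ell(i,T)|$. The \emph{score}
of $i$ is
\[
s(i\mid T)=(1-10\gamma_{\ell_i})\frac{|A(i,T)\cap X_{\ell_i}|}{\rho_{\ell_i}}
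-\sum_{\ell<\ell_i}(1-2\gamma_\ell)\frac{|B_\ell(i,T)\cap X_\ell|}{\rho_\ell}.
\]
Each term that involves a sample $X_\ell$ is determined by the edges between
$X_\ell\cap\el'$ and $P_\ell$.

\begin{algorithm}[t]
\caption{Distributed algorithm for \problem{$k$-cover}}\label{alg}
\textbf{Input:} The edges, and parameters $k$ and $q$.\\
\textbf{Output:} At most $k$ sets.
\begin{description}
\item[Stage 1:] Group the edges by element. The machine of each element
computes its records for every table.
\item[Stage 2:] Add up the sizes of the tables. Broadcast the smallest guess
$w$ none of whose tables is discarded.
\item[Stage 3:] Send the records of $H_{w,0},\dots,H_{w,L}$ to one machine.
\item[Stage 4:] Let $T_0=\emptyset$. For $t=0,\dots,K-1$, draw $i_t\in[n]$
with probability proportional to $\exp(\theta\, s(i_t\mid T_t))$, and let
$T_{t+1}=T_t\cup\{i_t\}$. Return $Q\cup T_K$.
\end{description}
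\end{algorithm}

\medskip
The analysis of Algorithm~\ref{alg} has three ingredients. The tables contain
the edges we need (Lemma~\ref{lem:size}), the estimates stay accurate
throughout Stage~4 (Lemma~\ref{lem:accurate}), and the random discounts cost
almost nothing (Lemma~\ref{lem:discount}).

\begin{lemma}\label{lem:size}
With high probability,
\begin{enumerate}
\item[(a)] for every $\ell$, each $v\in\el'$ has at most $\Delta_\ell$ edges
to $P_\ell$, and
\item[(b)] no table of the guess $w^*\in(W/2,W]$ is discarded.
\end{enumerate}
\end{lemma}
\begin{proof}
Call $v$ \emph{heavy} if $d_v>\Delta$, and \emph{light} otherwise. Heavy
elements exist only if $q\ge2$, and then each escapes $Q$ with probability at
most $e^{-(q-1)\Delta/n}\le e^{-\Lambda}$. So w.h.p.\ every element of $\el'$
is light. Since $16^L<16k/q$, we have $16^{-\ell}\Delta\ge\Lambda/8$.
By~\eqref{eq:ch}, a light element w.h.p.\ has at most
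$2\cdot16^{-\ell}\Delta+\Lambda\le\Delta_\ell$ edges to $P_\ell$. This
proves~(a).

By~\eqref{eq:deg}, there are at most $2W$ heavy elements, and the light
elements have at most $2\Delta W$ edges. The sets join $P_\ell$
independently, and each has at most $W$ elements. Thus w.h.p.\ at most
$(4\cdot16^{-\ell}\Delta+\Lambda)W\le\Delta_\ell W$ edges join light elements
to $P_\ell$. At most $W$ elements are covered by $Q$. If every element were
sampled, the table would therefore have at most $4\Delta_\ell W$ records, with
at most $2\Delta_\ell$ per element. Applying~\eqref{eq:ch} to the choice of
$X_\ell$, we find that $H_{w^*,\ell}$ w.h.p.\ has at most
$8\rho_\ell\Delta_\ell W+2\Delta_\ell\Lambda=O(\Lambda^3k\Delta)\le M$ records.
\end{proof}

For each guess, call Stage~4 with the scores defined above, and with no
truncation, the \emph{run} of that guess. By Lemma~\ref{lem:size}, the
algorithm w.h.p.\ executes the run of some guess $w\le W$. By a union bound,
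it suffices to analyze the run of one fixed guess $w\le W$.

The sets $T_t$ depend on the samples. However, they are chosen at random, so
a single sampled element has little influence on them. This gives the next
lemma, which is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:accurate}
With high probability, for all $t<K$, $i\in[n]$ and $0\le\ell\le\ell_i$,
\[
\Big|\frac{|Z\cap X_\ell|}{\rho_\ell}-|Z|\Big|\le\gamma_\ell|Z|+\frac{\zeta}{4\Lambda},
\]
where $Z=A(i,T_t)$ if $\ell=\ell_i$, and $Z=B_\ell(i,T_t)$ otherwise.
\end{lemma}

Define
\[
I_t=\gamma_{\ell_{i_t}}|A(i_t,T_t)|,\qquad
J_t=\sum_{\ell<\ell_{i_t}}\gamma_\ell|B_\ell(i_t,T_t)|,\qquad
g_t=f(i_t\mid T_t)-9I_t+3J_t+\zeta .
\]
A score has at most $\Lambda$ terms. Since $(1-10x)(1+x)\le1-9x$ and
$(1-2x)(1-x)\ge1-3x$, Lemma~\ref{lem:accurate} gives
$s(i_t\mid T_t)\le g_t-3\zeta/4$. In the other direction, every $i$ satisfies
\[
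s(i\mid T_t)\ge(1-11\gamma_{\ell_i})|A(i,T_t)|
-\sum_{\ell<\ell_i}(1-\gamma_\ell)|B_\ell(i,T_t)|-\frac\zeta4
\ge(1-11\gamma_{\ell_i})f(i\mid T_t)-\frac\zeta4,
\]
because $\gamma_\ell\ge16\gamma_{\ell_i}$ for $\ell<\ell_i$.

We may realize $i_t$ as the maximizer of $\theta s(i\mid T_t)+\xi_{t,i}$,
where the $\xi_{t,i}$ are independent standard Gumbel variables. With high
probability all $|\xi_{t,i}|\le\Lambda$, and then
$s(i\mid T_t)\le s(i_t\mid T_t)+\zeta/2$. Altogether, w.h.p.,
\begin{equation}\label{eq:greedy}
(1-11\gamma_{\ell_i})\,f(i\mid T_t)\le g_t\qquad\text{for all $i$ and $t$.}
\end{equation}
In particular, $g_t\ge0$.

Most sets have level $0$, so summing~\eqref{eq:greedy} over an optimum
solution would lose $\Theta(\gamma)$, however small $\eps$ is. The next lemma
avoids this loss.

\begin{lemma}\label{lem:discount}
With high probability, $\opt-\cov(Q\cup T_t)\le(k+q/100)\,g_t$ for all $t<K$.
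\end{lemma}
\begin{proof}
Fix an optimum solution $O$ with $|O|=k$. Condition on $Q$, the samples, the
Gumbel variables, and the levels of the sets outside $O$. For $R\subseteq O$,
let the \emph{$R$-run} be the run in which the maximizer is always taken over
$([n]\setminus O)\cup R$; we ignore $R$ if this set is empty. The $R$-run, and
the numbers $g_t$ computed from it, do not depend on the levels of the sets
in $O\setminus R$.

Fix $t$ and $R$. For $o\in O\setminus R$, let $z_o$ be the least $z\ge0$ for
which $(1-11\gamma z)f(o\mid T_t)\le g_t$ holds in the $R$-run, or $\infty$ if
there is none. Call the pair $(t,R)$ \emph{bad} if
\[
z_o\le16^{-\ell_o}\ \text{ for all } o\in O\setminus R,\qquad\text{and}\qquad
\sum_{o\in O\setminus R}z_o>q+16\Lambda(|R|+1).
\]
Condition also on the levels in $R$, which fixes all the $z_o$. The terms
with $z_o\le16^{-L}$ sum to at most $q$. For any other $o$ we claim that
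$\Pr[z_o\le16^{-\ell_o}]\le e^{-z_o/16}$. If $z_o>1$, the probability is
zero. Otherwise, let $\ell\le L$ be least with $16^{-\ell}<z_o$. The event
fails when $\ell_o\ge\ell$, which has probability $16^{-\ell}\ge z_o/16$.
This proves the claim.

By independence, $(t,R)$ is bad with probability at most
$e^{-\Lambda(|R|+1)}$. There are at most $k^r$ sets $R$ of size $r$, and
$k\sum_{r\ge0}k^re^{-\Lambda(r+1)}\le2ke^{-\Lambda}$. Hence w.h.p.\ no pair is
bad.

Now consider step $t$ of the actual run. Let $r=|O\cap T_t|$ and
$R=O\cap T_{t+1}$, so that $|R|\le r+1$. The $R$-run picks the same sets
$i_0,\dots,i_t$ as the actual run. By~\eqref{eq:greedy}, the first condition
for $(t,R)$ to be bad holds, so the second fails. Each $o\in O\setminus R$
has $z_o\le1$, and hence $f(o\mid T_t)\le(1+22\gamma z_o)g_t$. The set in
$R\setminus T_t$, if there is one, has marginal at most $(1+22\gamma)g_t$
by~\eqref{eq:greedy}. The remaining $r$ sets of $O$ have marginal zero.
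Therefore
\[
\opt-\cov(Q\cup T_t)\le\sum_{o\in O}f(o\mid T_t)
\le\Big(k-r+22\gamma\big(1+q+16\Lambda(r+2)\big)\Big)g_t .
\]
The lemma follows because $22\gamma\cdot16\Lambda<1$ and
$22\gamma(1+q+32\Lambda)\le748\gamma\Lambda q<q/100$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume that~\eqref{eq:greedy} and the conclusion of Lemma~\ref{lem:discount}
hold. Write $C_t=\cov(Q\cup T_t)$, $k'=k+q/100$ and $\beta=1-1/k'$. By the
lemma, $x_t:=g_t-(\opt-C_t)/k'$ is nonnegative. Define the \emph{surplus}
\[
Y=C_0+\sum_{t<K}(x_t+I_t).
\]
We first show that the surplus adds to the usual greedy bound, and then that
it pays for the additive errors $\zeta$.

\emph{The recurrence.} By the definitions of $g_t$ and $x_t$,
\begin{equation}\label{eq:rec}
\opt-C_{t+1}=\beta(\opt-C_t)-x_t-9I_t+3J_t+\zeta .
\end{equation}
Consider the sum of $\gamma_{\ell_{T_t}(v)}$ over the elements $v\in\el'$
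covered by $T_t$. It starts at zero, stays nonnegative, and changes by
$I_t-J_t$ in step $t$. Thus $\sum_tJ_t\le\sum_tI_t$. We have
$1/e\le\beta^j\le1$ for $0\le j\le k-1$, and either $K\le k-1$ or $C_0=0$.
Unrolling~\eqref{eq:rec}, and using $1/e>9/e-3>0.3$, we get
\begin{equation}\label{eq:unrolled}
\opt-C_K\le\beta^K\opt-0.3\,Y+k\zeta .
\end{equation}

\emph{The additive errors.} From the definitions,
\begin{equation}\label{eq:step}
g_t\le\opt/k+x_t,\qquad C_{t+1}-C_t\le\opt/k+x_t+9I_t .
\end{equation}
Recall that $q\le K$. At each step $t<q$, one of the best $q$ sets has
marginal at least $(W-C_q)/q$. So~\eqref{eq:greedy} gives
$2g_t\ge(W-C_q)/q$. Summing over $t<q$ and applying~\eqref{eq:step},
\[
W\le C_q+2\sum_{t<q}g_t\le\frac{3q}{k}\opt+11\,Y .
\]
Consequently $k\zeta\le W/100\le0.03\,(q/k)\opt+0.11\,Y$. Next, since
$(1-1/k)^k\le e^{-1-1/(2k)}\le1/e-1/(9k)$,
\[
\beta^K\le\beta^k+\frac{q-1}{k}\le\frac1e-\frac1{9k}+\frac{q}{100k}+\frac{q-1}{k}.
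\]
Substitute both bounds in~\eqref{eq:unrolled}. As
$(q-1)+0.04q-1/9\le2(q-1)$, we obtain
\begin{equation}\label{eq:final}
C_K\ge\Big(1-\frac1e-\frac{2(q-1)}{k}\Big)\opt+\frac Y6 .
\end{equation}
For $\eps>0$, the choice $q=\lceil\eps k/2\rceil$ gives ratio $1-1/e-\eps$
with size $\Ot(n/\eps)$.

\emph{Removing the loss.} Now take $q=1+\lfloor\gamma k^2/(1000n)\rfloor$, for
which the size is $\Ot(n\min\{k,n/k\})$. If $q=1$, then~\eqref{eq:final} gives
ratio $1-1/e$. Otherwise $k\ge1000/\gamma\ge8\Lambda$. Call a set $i$
\emph{rare} if $16^{-\ell_i}\le k/(16n)$. Each set is rare with probability at
most $k/(16n)$, so w.h.p.\ there are at most $k/8+\Lambda\le k/4$ rare sets.

To the steps that pick a rare set for the first time, we
apply~\eqref{eq:step}. A repeated pick gains nothing. Any other step gains at
most $|A(i_t,T_t)|\le\frac{16n}{\gamma k}I_t$. Hence
\[
C_K\le\frac{\opt}{4}+9Y+\frac{16n}{\gamma k}Y\le\frac{\opt}4+\frac{17n}{\gamma k}Y .
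\]
By~\eqref{eq:final} we have $C_K\ge\opt/2$. It follows that
\[
\frac Y6\ge\frac{\gamma k}{408n}\opt\ge\frac{2(q-1)}{k}\opt,
\]
and~\eqref{eq:final} now gives $C_K\ge(1-1/e)\opt$. For a given $\eps$, we use
the larger of the two choices of $q$.

\emph{Resources.} An element has at most $n$ edges, and Stage~3 sends at most
$(L+1)M$ records. Stage~2 adds up $O(\Lambda^2)$ counters and broadcasts one
number. On a tree of fan-in $2n$, this takes $O(1+\log m/\log 2n)$ rounds. In
Stage~4, the contribution of a stored edge to a score changes at most $L+1$
times. If the weights $\exp(\theta s)$ are kept in a balanced tree, the stage
takes $\Ot(M)$ arithmetic operations. Working with $O(\Lambda)$ significant
bits changes the distribution of the run by at most $e^{-\Lambda}$.
\end{proof}

\section{Algorithms for the Streaming Model}\label{sec:stream}
\begin{theorem}\label{thm:stream}
The guarantee of Theorem~\ref{thm:main} can be achieved in polynomial time and
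one pass over a dynamic stream of polynomial length, with
$\Ot(n\min\{1/\eps,\,k,\,n/k\})$ bits of memory, random bits included.
\end{theorem}
\begin{proof}
Without deletions, we merge each arriving edge into the sketch. With
deletions, we hash the elements into buckets, as in~\cite{Ene}. We use
\emph{$s$-sparse recovery}~\cite{JST}. This is a linear sketch of $\Ot(s)$
bits that returns the input vector if it has at most $s$ nonzero entries, and
otherwise reports failure w.h.p.

For each table, keep an $M$-sparse recovery sketch of the vector that counts
the edges from each $v\in X_\ell$ to $Q$. Its support is the set of flags. In
addition, repeat the following $2\Lambda$ times. Hash $X_\ell$ pairwise
independently into $\lceil2M/\Delta_\ell\rceil$ buckets, and keep a
$2\Delta_\ell$-sparse recovery sketch of the edges between each bucket and
$P_\ell$. The total size is $\Ot(M)$. At the end, \emph{accept} a guess if, at
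every level, the flags are recovered and each unflagged element of $X_\ell$
lies in a recovered bucket. An accepted guess provides all the edges that its
run needs, and we use the smallest one.

It suffices to show that $w^*$ is accepted. By Lemma~\ref{lem:size}(b), its
flags are recovered. Fix an unflagged $v\in X_\ell$ and one repetition. The
truncated degrees of the other elements in the bucket of $v$ have expected
sum at most $\Delta_\ell/2$. With probability at least $1/2$, the sum is below
$\Delta_\ell$. In that case none of these elements was truncated, and by
Lemma~\ref{lem:size}(a) the bucket has at most $2\Delta_\ell$ edges. So
w.h.p.\ some repetition recovers the edges of $v$.

It remains to store the samples $X_\ell$, since all other random choices fit
in memory. The analysis concerns only the sizes of the tables and the outcomes
of runs that read $\Ot(M)$ edges. A program that knows the input and the other
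random choices can determine these with $\Ot(M)$ bits of state, reading the
random bits of the elements once, in order. Nisan's generator~\cite{Nisan}
fools such programs to within $e^{-\Lambda}$ with a seed of $\Ot(M)$ bits, so
we store the seed instead.
\end{proof}

\section{Near-Optimal Solutions}\label{sec:near}
For ratio $1-\eps$ we treat all sets alike, and sample each element at a rate
inversely proportional to its degree. This gives large weights to elements of
high degree. They do little harm, because two good solutions both cover
nearly all of them, so their weights cancel when the solutions are compared.

\begin{theorem}\label{thm:near}
For every $\eps\in(0,1/2]$ there is a mergeable sketch of size
$\Ot(n/\eps^2)$ from which a $(1-2\eps)$-approximate solution to
\problem{$k$-cover} is computed, in exponential time, with probability at
least $1-1/n$.
\end{theorem}
\begin{proof}
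Let $q=\lceil\eps k\rceil$, and define $Q$, $\el'$ and $K\ge(1-\eps)k$ as
before. Put $\sigma_v=\max\{1,kd_v/n\}$. As in Lemma~\ref{lem:size}, w.h.p.\
every $v\in\el'$ has $d_v\le2\Lambda n/q$, and so
$\sigma_v\le\sigma:=2\Lambda/\eps$. Fix such a $Q$.

\emph{The sketch.} Give the elements independent uniform values
$h(v)\in(0,1]$. For each power of two $w\in[1,m]$, let
$\rho=c''k\Lambda^3/(\eps^2w)$, where $c''$ is a large constant. For each $v$
with $h(v)\le\rho$, the table of $w$ holds a flag if $Q$ covers $v$, and it
holds the edges of $v$, truncated to the
$\lfloor\rho n/(kh(v))\rfloor+1$ edges of lowest index. Call $v$ \emph{kept}
if $h(v)\le\rho$ and $v$ has fewer edges than this cap. The table identifies
the kept elements and contains all their edges. Element $v$ is kept with
probability $p_v=\min\{1,\rho/\sigma_v\}$.

The $j$th edge of $v$ is stored with probability at most
$\rho\min\{1,\frac{n}{k(j-1)}\}$. So the expected number of stored edges of
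$v$ is at most $\rho\min\{d_v,2\Lambda n/k\}$. The expected number of flags is
at most $\rho\,\opt$. By~\eqref{eq:deg} and~\eqref{eq:ch}, the table of the
guess in $(\opt/2,\opt]$ w.h.p.\ has $O(\Lambda^4n/\eps^2)$ records. We discard
larger tables and use the smallest surviving guess. It again suffices to
analyze a fixed $w\le\opt$.

\emph{The solution.} Let $\Gamma(T)$ be the set of elements of $\el'$ covered
by $T$. Put
\[
F(T)=|\Gamma(T)|,\qquad
V(T)=\sum_{v\in\el'\setminus\Gamma(T)}\frac{kd_v}{n}
=\frac kn\sum_{i=1}^n\big(F(T\cup\{i\})-F(T)\big).
\]
Define $\hat F$ and $\hat V$ in the same way on the kept elements, giving $v$
the weight $1/p_v$. Among families of $K$ sets, let $T^*$ maximize $F$ and let
$\hat T$ maximize $\hat F$. We return $Q\cup\hat T$.

Some member of $T^*$ can be dropped at a loss of at most $F(T^*)/K$. By
optimality, no set has a larger marginal than this with respect to $T^*$.
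Hence $V(T^*)\le2F(T^*)\le2\opt$. The same argument gives
$\hat V(\hat T)\le2\hat F(\hat T)$.

Every non-constant term of $\hat F(T)$ and $\hat V(T)$ is at most
$\sigma^2/\rho\le\opt/(2k\Lambda)$. Apply~\eqref{eq:ch} with $x=k\Lambda$, and
take a union bound over the at most $n^k$ families $T$ of $K$ sets. With high
probability, all of them satisfy $\hat F(T)\le3\opt$ and
$V(T)\le2\hat V(T)+\opt$. It follows that $V(\hat T)\le13\opt$.

Now fix any such $T$ with $V(T)\le13\opt$. Only elements covered by exactly
one of $T$ and $T^*$ contribute to $\hat F(T)-\hat F(T^*)$. Each contributes
variance at most $\sigma_v/\rho\le(1+kd_v/n)/\rho$, so the total variance is
at most
\[
\big(F(T)+F(T^*)+V(T)+V(T^*)\big)/\rho\le17\opt/\rho .
\]
By Bernstein's inequality, except with probability $2e^{-k\Lambda}$, the
difference deviates from its mean $F(T)-F(T^*)$ by at most
\[
\sqrt{34k\Lambda\opt/\rho}+k\Lambda\sigma/\rho\le\eps\,\opt .
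\]
By a union bound this holds w.h.p.\ for all these $T$, including $\hat T$.
Since $\hat F(\hat T)\ge\hat F(T^*)$, we get $F(\hat T)\ge F(T^*)-\eps\opt$.
Finally, $\cov(Q\cup T^*)\ge\opt_K\ge(1-\eps)\opt$.
\end{proof}

Being mergeable, this sketch can be built in one pass over edge insertions,
with the random bits handled as in Theorem~\ref{thm:stream}. Its worst-case
size is optimal up to logarithmic factors by~\cite{Assadi}.

\section{Dominating Set and Weighted Variants}\label{sec:variants}
Three further problems of~\cite{BEM16} reduce exactly to \problem{$k$-cover}.
For \problem{$k$-dominating set}, the sets are the closed neighborhoods. For
\problem{element-weighted $k$-cover} with integer weights at most $U$, an
element is replaced by as many copies as its weight. For
\problem{fractional $k$-cover} with fractions that are multiples of $1/U$, an
element is replaced by $U$ copies, and a set that covers a fraction $\alpha$
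of it receives the first $\alpha U$ copies. Each reduction acts on one edge at
a time and keeps $n$ sets. Hence Theorems~\ref{thm:main} and~\ref{thm:near}
hold for all three problems when $U$ is polynomially bounded.

\section{Conclusions}
We showed that the greedy guarantee for \problem{$k$-cover} survives when only
an $\eps$-fraction of the sets is measured to precision $\eps$. This gives
(i) ratio $1-1/e-\eps$ from a sketch of size $\Ot(n/\eps)$, and (ii) ratio
$1-1/e$ from a sketch of size $\Ot(n^{3/2})$, both in polynomial time. Sampling
by inverse degree gives (iii) the optimal size $\Ot(n/\eps^2)$ for ratio
$1-\eps$. We have not optimized constants or logarithmic factors.

We do not know whether (i) and (ii) are optimal. A lower bound would have to
be computational: if $\mathsf P=\mathsf{NP}$, then Theorem~\ref{thm:near}
gives ratio $3/4$ in polynomial time from a sketch of size $\Ot(n)$. It also
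remains open whether unequal precision helps for
\problem{set cover with outliers}.

\appendix
\section{Omitted Proofs}\label{app}
\begin{proof}[Proof of Lemma~\ref{lem:accurate}]
Fix $\ell$, and write $X=X_\ell$ and $p=\rho_\ell$. If $p=1$, there is nothing
to prove, so let $p=16^\ell\rho<1$. Condition on $Q$, the levels, and the other
samples. Let $\tau=(i_0,\dots,i_{K-1})$ be the sequence of picks, and let
$\mu_t$ be the distribution from which $i_t$ is drawn. Thus
$\Pr[\tau\mid X]=\prod_t\mu_t(i_t)$.

\emph{One element has little influence.} For an element $v$, let
$N_t(v)=\{i:v\in A(i,T_t)\}$. Picking a set of $N_t(v)$ increases
$\ell_{T_t}(v)$, so this happens at most $L+1\le\Lambda$ times. Given $X$, the
process
\[
\exp\Big(\sum_{j<t}\big(\tfrac12\mu_j(N_j(v))-\mathbf 1[i_j\in N_j(v)]\big)\Big)
\]
is a supermartingale, because $e^{x/2}(1-(1-1/e)x)\le1$ for $x\in[0,1]$. By
Markov's inequality, $\sum_t\mu_t(N_t(v))>4\Lambda$ has probability at most
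$e^{-\Lambda}$. Call the pair $(X,\tau)$ \emph{calm} if this sum is at most
$4\Lambda$ for every $v\in\el$. The pair fails to be calm with probability at
most $\delta:=me^{-\Lambda}$.

Let $(X,\tau)$ be calm, and let $X'$ arise from $X$ by adding or removing one
element $v$. Along $\tau$, this changes $\theta s(i\mid T_t)$ by some amount
$D_t(i)$. We have $D_t(i)=0$ for $i\notin N_t(v)$, since
$B_\ell(i,T_t)\subseteq A(i,T_t)$. For all $i$, we have
$|D_t(i)|\le\eta:=\theta/p=\gamma_\ell/(18\Lambda)$. Therefore
\begin{equation}\label{eq:stable}
\frac{\Pr[\tau\mid X']}{\Pr[\tau\mid X]}
=\prod_t\frac{e^{D_t(i_t)}}{\sum_i\mu_t(i)e^{D_t(i)}}
\ge\frac{e^{-\Lambda\eta}}{\prod_t\big(1+2\eta\,\mu_t(N_t(v))\big)}
\ge e^{-9\Lambda\eta}=e^{-\gamma_\ell/2}.
\end{equation}

\emph{Small influence gives concentration.} Fix $t$ and $i$. The set $Z$ of
the lemma is then a function of $\tau$. Write $z=|Z|$. Let $a_r(\tau)$ be the
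probability that the picks are $\tau$ and $|Z\cap X|=r$. Let $b_r(\tau)$ be the
probability that, in addition, $(X,\tau)$ is calm.

A sample with $|Z\cap X|=r$ can be extended by an element of $Z$ in $z-r$
ways. This multiplies its probability by $p/(1-p)$, and each result arises in
at most $r+1$ ways. Together with~\eqref{eq:stable}, this gives the first
inequality below. Removing an element of $Z$ gives the second:
\[
(z-r)\,b_r(\tau)\le e^{\gamma_\ell/2}\,\frac{1-p}{p}\,(r+1)\,a_{r+1}(\tau),
\qquad
r\,b_r(\tau)\le e^{\gamma_\ell/2}\,\frac{p}{1-p}\,(z-r+1)\,a_{r-1}(\tau).
\]
If $r+1\le(1-\gamma_\ell)pz$, then $z-r\ge(1-p)z$, and so
\[
b_r(\tau)\le e^{\gamma_\ell/2}(1-\gamma_\ell)\,a_{r+1}(\tau)
\le e^{-\gamma_\ell/3}a_{r+1}(\tau).
\]
If $r-1\ge(1+\gamma_\ell)pz$, then $z-r+1\le(1-p)z$, and so
\[
b_r(\tau)\le e^{\gamma_\ell/2}(1+\gamma_\ell)^{-1}a_{r-1}(\tau)
\le e^{-\gamma_\ell/3}a_{r-1}(\tau).
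\]
Let $\pi_j=\Pr\big[\,|Z\cap X|\le(1-\gamma_\ell)p|Z|-j\,\big]$. Summing the
first of these two bounds over $\tau$ and $r$ gives
$\pi_j\le\delta+e^{-\gamma_\ell/3}\pi_{j-1}$ for $j\ge1$. Hence
$\pi_j\le j\delta+e^{-\gamma_\ell j/3}$. The second bound gives the same
estimate for $\Pr\big[\,|Z\cap X|\ge(1+\gamma_\ell)p|Z|+j\,\big]$.

Take $j=\lceil3\Lambda/\gamma_\ell\rceil=O(\Lambda^2k)$. With high probability
neither event occurs, and the additive error is
\[
\frac jp\le\frac{4\Lambda}{\gamma\rho}=\frac{\zeta}{18\Lambda}.
\]
A union bound over $t$, $i$ and $\ell$ completes the proof.
\end{proof}
\end{document}
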